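# How Many Paired Cells Unpaired Cells Save: An Exact Minimax Law for Low-Rank Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent law predicts how many paired cells are saved by knowing the principal axes of two modalities. It compares two oracle shrinkage rules, and at low accuracy it equals 1 + χ², where χ² compares the shares of dependence and noise along the axes. We determine the saving when all estimators are allowed, with and without unpaired cells. Cells are Gaussian, both dimensions grow in proportion, and each covariance has finitely many distinct eigenvalues and unknown axes. For dependence of fixed rank, whose canonical vectors have nonzero orthogonal parts in every eigenspace, we find the limiting minimax error for every proportional paired budget and every atlas size. One estimator attains it without knowing any parameter. For rank one and nearly equal eigenvalues, the low-accuracy saving tends to √(1 + χ²). The constant 1 + χ² holds against all estimators in a different regime, where the squared norm of the dependence far exceeds the number of paired cells.

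## Introduction

The covariance between RNA and protein can be learned only from cells in which both are measured. Unpaired cells still help, because they reveal each modality's principal axes. The study *Estimating Cross-Modal Dependence with Fewer Paired Cells* [1] quantifies this help by a closed formula, which it calls the law (its Proposition S10).

The law compares oracle shrinkage of blocks along given axes with oracle shrinkage of a single block. As its authors point out, this is not the saving over paired-only estimation. Paired cells carry their own information about the axes, a finite atlas shows the axes imperfectly, and neither rule need be optimal.

Earlier work answers related questions. For classical canonical correlation analysis (CCA) in proportional dimensions, the recovery threshold and the errors are known [2,3] and have been used to plan paired budgets [4]. The best cleaning of a sample cross-covariance's singular values is also known [5]. These results concern particular families of estimators. Bounds over all estimators are available up to constants for sparse CCA [6], and exactly for factor models with known noise covariance [7,8]. Tran and Li [9] use unpaired observations for inference in CCA when the dimensions are small relative to the paired sample. We know of no exact optimum for two high-dimensional modalities whose axes must both be learned.

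Here we find that optimum in a Gaussian model with dependence of fixed rank (Theorem 1). It gives the saving at every accuracy. We then show that for rank one the low-accuracy saving is governed by a square root (Corollary 2). Finally, we identify a regime in which the constant of [1] holds against every estimator (Theorem 3).

## Results

### The law compares two shrinkage rules

A cell is a centred Gaussian vector $(x,y)\in\mathbb R^p\times\mathbb R^q$, and its dependence is $\theta=E[xy^\top]$. Primes mark protein quantities throughout. The RNA covariance is
$$\Sigma=\sum_b t_bP_b .$$
The finitely many eigenvalues $t_b>0$ are fixed and distinct, and the eigenprojections satisfy $\operatorname{rank}(P_b)/p\to h_b>0$. The same holds for $\Sigma'=\sum_c t'_cP'_c$.

Block $(b,c)$ has dependence share $w_{bc}=\|P_b\theta P'_c\|_F^2/\|\theta\|_F^2$. Its limiting noise share $\pi_{bc}$ is proportional to $h_bt_bh'_ct'_c$. With $n$ paired cells, put $\bar n=n\|\theta\|_F^2/(\operatorname{tr}\Sigma\operatorname{tr}\Sigma')$. By the oracle risk in [1], block and single-block shrinkage asymptotically recover the fractions
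$$\sum_{b,c}w_{bc}\frac{\bar nw_{bc}}{\bar nw_{bc}+\pi_{bc}}\qquad\text{and}\qquad\frac{\bar n}{\bar n+1}\tag{1}$$
of the dependence. The law is the ratio of the budgets at which these reach a given accuracy. At low accuracy it tends to $1+\chi^2(w\|\pi)=\sum w_{bc}^2/\pi_{bc}$.

### Two equations give the best recovery of any estimator

**Model.** The dependence has a fixed number $k$ of canonical pairs:
$$\theta=\sum_{j=1}^k\rho_j(\Sigma u_j)(\Sigma'u'_j)^\top,\qquad u_j^\top\Sigma P_bu_l=\mu_{jb}\,1_{j=l}.\tag{2}$$
Here $0<\rho_j<1$ and $\mu_{jb}>0$ are fixed, and $\sum_b\mu_{jb}=1$. The same conditions hold with primes. Every strictly positive array of shares $w$ occurs in this model, because a positive matrix is a finite sum of positive rank-one matrices.

The distributions with given block sizes, eigenvalues, $\rho_j$, $\mu_{jb}$ and $\mu'_{jc}$ form a class $\mathcal P_n$. It is a single orbit under separate rotations of $x$ and $y$.

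We observe $n$ paired cells, $M-n$ cells with RNA only and $M'-n$ cells with protein only, all independent. As $n\to\infty$,
$$n/p\to\alpha\in(0,\infty),\quad n/q\to\alpha'\in(0,\infty),\quad p/M\to\gamma,\quad q/M'\to\gamma'.\tag{3}$$
Paired-only estimation has $\gamma=1/\alpha$ and $\gamma'=1/\alpha'$. A *complete atlas* has $\gamma=\gamma'=0$. The minimax recovery is
$$\mathcal R_n=1-\inf_{\hat\theta}\sup_{\mathcal P_n}\frac{E\|\hat\theta-\theta\|_F^2}{\|\theta\|_F^2},$$
where the infimum is over all estimators.

**Empirical axes.** The overlap between empirical and true RNA axes is described by a random pair $(s,t)$ of a sample eigenvalue and a true one [10]. For $\operatorname{Im}z>0$ and $m(z)=E[(s-z)^{-1}]$, its law satisfies
$$E\frac{1_{t=t_b}}{s-z}=\frac{h_b}{t_b\{1-\gamma-\gamma zm(z)\}-z}.\tag{4}$$
If $\gamma=0$, then $s=t$. Put $d_j(t_b)=\mu_{jb}/(h_bt_b)$ and
$$\bar d_j=E[d_j(t)\mid s],\qquad \phi_j=\frac{E[t\,d_j(t)\mid s]}{\bar d_j},\qquad \kappa_j=s\bar d_j,\qquad I_j=E\kappa_j^2-\gamma .$$
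For $\nu>0$ define
$$e_j(\nu)=E\frac{\nu\kappa_j}{1+\nu\kappa_j},\qquad G_j(\nu)=1-\frac{e_j(\nu)}{\nu\{1-\gamma e_j(\nu)\}},\qquad \Lambda_j(\nu)=E\Big[\phi_j^2\bar d_j\frac{\nu\kappa_j}{1+\nu\kappa_j}\Big],$$
and set $\Lambda_j(0)=0$.

**Theorem 1.** *Assume the Gaussian model (2) and the limits (3). If*
$$\rho_j^4\,\alpha\alpha' I_jI'_j>1,\tag{5}$$
*then the equations*
$$\nu\{1-\gamma e_j(\nu)\}=\frac{\alpha\rho_j^2G'_j(\nu')}{1-\rho_j^2G_j(\nu)G'_j(\nu')},\qquad
\nu'\{1-\gamma' e'_j(\nu')\}=\frac{\alpha'\rho_j^2G_j(\nu)}{1-\rho_j^2G_j(\nu)G'_j(\nu')}\tag{6}$$
*have exactly one positive solution $(\nu_j,\nu'_j)$. If (5) fails, put $\nu_j=\nu'_j=0$. Then*
$$\mathcal R_n\longrightarrow\mathcal R=\frac1{\|\theta\|_F^2}\sum_{j=1}^k\rho_j^2\,\Lambda_j(\nu_j)\,\Lambda'_j(\nu'_j).\tag{7}$$
*The estimator in Methods, which uses only the data, attains this limit uniformly over $\mathcal P_n$.*

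The lower bound applies even to estimators that know all the numbers defining $\mathcal P_n$. No estimator recovers a positive fraction of the dependence unless (5) holds for some pair.

For $k=1$ and a complete atlas, (7) resembles (1):
$$\mathcal R=\sum_{b,c}w_{bc}\,\frac{\nu\mu_b}{\nu\mu_b+h_b}\,\frac{\nu'\mu'_c}{\nu'\mu'_c+h'_c}.$$
If also $p=q$ and each modality has one block, recovery $r$ requires $n/p\to(\rho^{-2}-r)/(1-\sqrt r)$.

### For one canonical pair, the saving follows a square root

Fix the limit of $q/p$. Let $\mathcal S(r)$ be the infimum of the $\alpha$ at which paired-only estimation has $\mathcal R\ge r$, divided by the same infimum for a complete atlas. Theorem 1 determines this saving at every accuracy.

For $k=1$, put $\tilde\chi^2=\chi^2(\mu\otimes\mu'\,\|\,h\otimes h')$. This is the divergence of [1], computed after whitening each modality.

**Corollary 2.** *In the setting of Theorem 1, let $k=1$.*

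*(a) With a complete atlas, $\mathcal R>0$ if and only if*
$$\lim\frac n{\sqrt{pq}}>\frac1{\rho^2\sqrt{1+\tilde\chi^2}}.$$

*(b) If $p=q$, then $\mathcal S(0+)\le(1+\rho^2)\sqrt{1+\tilde\chi^2}$, whatever the eigenvalues.*

*(c) Let all eigenvalues tend to one, remaining distinct, with $\rho,h,h',\mu,\mu'$ fixed. Then $\mathcal S(0+)\to\sqrt{1+\tilde\chi^2}$, whereas $1+\chi^2(w\|\pi)\to1+\tilde\chi^2$.*

The law can therefore exceed the minimax saving by an arbitrarily large factor.

### When many pairs carry the dependence, the chi-squared limit holds against every estimator

**Theorem 3.** *Keep the Gaussian marginals above, and let $p,q\to\infty$ in proportion. Let $\theta$ be any cross-covariance, and take the minimax recovery over all separate rotations of the two modalities. If $1\le n=o(\|\theta\|_F^2)$, this recovery is*
$$(1+o(1))\,\bar n\quad\text{from paired cells alone,}$$
$$(1+o(1))\,\bar n\,\{1+\chi^2(w\|\pi)\}\quad\text{when $\Sigma$ and $\Sigma'$ are known.}$$

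Both expressions are linear in $n$, so in this range the saving is $1+\chi^2(w\|\pi)$.

## Discussion

The shares alone do not determine what unpaired cells save. Theorem 3 and Corollary 2 give different answers for the same shares, according to how many canonical pairs carry the dependence. The budgets differ as well. At fixed rank, block shrinkage needs of order $pq$ paired cells by (1), whereas the optimum needs of order $\sqrt{pq}$.

The optimal estimator is built from ridge-regularized CCA [11], with a penalty that varies along the empirical axes. Condition (5) shows the gain over classical CCA. Since $E\kappa_j=1$, we have $I_j\ge1-\gamma$. Inserting this lower bound for paired-only estimation with $n>\max(p,q)$ gives $\rho^4(n-p)(n-q)>pq$, the threshold of [2].

The proof first shows that averaging over the unknown axes leaves a posterior whose score is linear in the canonical vectors. It then shows that the estimable part of these vectors lies in the near-null space of that linear map. The size of this part is the difference between a norm and a trace. This last idea is the condensation mechanism of the spherical spin glass [12], and a related null vector appears in the Bethe Hessian at the Nishimori temperature [13]. Our integration-by-parts identities are of Stein and Schwinger–Dyson type [14,15].

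## Limitations

**Scope.** The oracle calculation in [1] needs neither normality nor a limit. Our results need both. They also assume that paired and unpaired cells come from one population, so they do not address cell-type maps or transfer between studies.

**Rank and spectrum.** Theorem 1 assumes fixed rank, eigenspaces of proportional dimension and the orthogonality in (2). Theorem 3 covers only vanishing recovery. We do not determine the optimum at fixed accuracy when the rank grows with the dimension.

**Finite samples.** We give no convergence rate and analyse no data. The estimator's search over penalties is designed for the proof.

## Conclusions

For Gaussian dependence of the form (2), two scalar equations per canonical pair give the best limiting recovery from paired and unpaired cells. They yield a saving that does not depend on a choice of competing methods.

## Methods

### Estimator

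Fix an enumeration of the step functions on $[0,\infty)$ with finitely many rational breakpoints and positive rational values. Put $L=\lfloor\log n\rfloor$, and set aside $\lfloor\sqrt n\rfloor$ paired cells. Let the rows of $X$ and $Y$ be the other paired cells. Let $S$ and $S'$ be the second-moment matrices of all remaining RNA and protein profiles.

For each quadruple $(f,\varphi,f',\varphi')$ among the first $L$ functions, form
$$J=X^\top X+pf(S),\qquad J'=Y^\top Y+qf'(S').$$
Take the $L$ leading singular pairs $(v,v')$ of $J^{-1/2}X^\top YJ'^{-1/2}$, breaking ties uniformly at random. Let $\hat P$ project onto the span of all the resulting vectors $\varphi(S)J^{-1/2}v$, and define $\hat P'$ likewise. The estimate is
$$\hat\theta=\hat P\,\bar\theta\,\hat P',$$
where $\bar\theta$ is the average of $xy^\top$ over the cells set aside.

The estimator is equivariant under rotations, so its risk is constant on $\mathcal P_n$. Both projections have rank at most $L^5$, so
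$$E\|\hat\theta-\theta\|_F^2=E\|\theta-\hat P\theta\hat P'\|_F^2+O(L^{10}/\sqrt n).\tag{8}$$

### Published results used

**R1** ([10], Theorems 1.2 and 1.3, with standard facts on the Marchenko–Pastur law). Let $\gamma>0$, and let $(s_i,v_i)$ be the eigenpairs of $S$. Then $p^{-1}\sum_{i,b}\|P_bv_i\|^2\delta_{(s_i,t_b)}$ converges weakly, in probability, to the law (4). We have $s\le(1+\sqrt\gamma)^2\max_bt_b$. The only possible atom of $s$ is at zero and has mass $(1-1/\gamma)_+$. If $\gamma\ne1$, then for almost every $s>0$ there is a complex $\xi(s)$ with
$$\Pr(t=t_b\mid s)=\frac{\gamma h_bt_b|\xi|^2}{s\,|t_b-\xi|^2}.\tag{9}$$
Expanding (4) at infinity gives $E[s\mid t]=t$ and $Es^2=Et^2+\gamma(Et)^2$. In particular, $E\kappa_j=1$.

**R2** ([16], Theorem 4.1). Let $W$ be an $n\times m$ standard Gaussian matrix with $n\asymp m$. Let $K_0$ be symmetric and independent of $W$, with spectrum in a fixed compact subset of $(0,\infty)$. Suppose that $a_0>0$, or that $a_0=0$ and $\lim n/m<1$. In normalized traces against bounded matrices independent of $W$,
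$$W^\top(WK_0W^\top+na_0I)^{-1}W$$
is asymptotically equivalent to $(K_0+aI)^{-1}$. Here $a>0$ solves $a_0=a\{1-n^{-1}\operatorname{tr}K_0(K_0+aI)^{-1}\}$.

**R3** ([17,18]). Conjugation by an independent Haar orthogonal matrix makes two bounded families of matrices asymptotically free. Let $A,A'\ge0$ be nonzero and bounded, with $A'$ free from $\{A,H\}$ under a trace $\tau$. Put $\psi_A(\omega)=\tau[\omega A(1-\omega A)^{-1}]$. For small $\psi>0$, define $\omega,\omega',\beta$ by
$$\psi_A(\omega)=\psi_{A'}(\omega')=\psi,\qquad\beta=\omega\omega'(1+\psi)/\psi.\tag{10}$$
Then
$$\psi=\sum_{i\ge1}\beta^i\tau[(AA')^i],\qquad \tau[H\beta A'(1-\beta AA')^{-1}]=\tau[H\omega(1-\omega A)^{-1}].\tag{11}$$
The second identity is multiplicative subordination conjugated by $A^{-1/2}$. It extends to singular $A$ by continuity.

**R4** ([19]). The operator norm of a polynomial in independent normalized GOE matrices converges to the norm of that polynomial in free semicircular elements. By uniform approximation, each matrix may be replaced by a continuous function of itself.

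### Prior and conventions

Give $\Sigma$ Haar-distributed axes. Given $\Sigma$, draw independent $z_j\sim N(0,d_j(\Sigma)/p)$. Write $z=(z_1,\dots,z_k)$ and set
$$(u_1,\dots,u_k)=u=\sum_bP_bzH_b,\qquad H_b=(z^\top P_bz)^{-1/2}\operatorname{diag}_j(\mu_{jb}/t_b)^{1/2}.$$
Do the same independently for the proteins. This prior is supported exactly on $\mathcal P_n$.

Let $\mathcal D$ denote the data, and let $\mathcal F$ be generated by $\mathcal D,z,z'$. The lower bound uses all cells as data. The upper bound omits the cells set aside, which does not change (3).

Unmarked matrix norms are operator norms. For random quantities, $O(\cdot)$ and $o(\cdot)$ refer to every fixed $L^r$ norm. Gaussian and inverse-Wishart moment bounds give
$$H_b=I+o(1),\qquad u=z+o(1),\qquad \|z\|=O(1),\qquad \|X\|,\|Y\|=O(\sqrt n).$$
We work on the data event where $\|S\|$, $\|S'\|$, $\|X\|^2/n$ and $\|Y\|^2/n$ are below a large constant. Its complement has exponentially small probability and contributes nothing in the limit. Note that the RNA data are independent of $z$ given $\Sigma$.

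Put $\sigma_j=\rho_j^2/(1-\rho_j^2)$ and $\lambda_j=\rho_j/(1-\rho_j^2)$, so that $\lambda_j^2=\sigma_j(1+\sigma_j)$. Up to a constant, the log-likelihood is the sum of the two marginal log-likelihoods and
$$\ell=\sum_j\Big\{\lambda_j\langle Xu_j,Yu'_j\rangle-\frac{\sigma_j}2\big(\|Xu_j\|^2+\|Yu'_j\|^2\big)\Big\}.$$
Its gradient in $u$ is $X^\top\Xi$, where $\Xi$ has columns $\lambda_jYu'_j-\sigma_jXu_j$. Because $\lambda_j\rho_j=\sigma_j$, the rows of $\Xi$ are independent centred Gaussian vectors, independent of $X$, given the parameters.

## Supplementary Note 1. Averaging over the unknown axes is asymptotically linear

**Proposition S1.** *There are deterministic step functions, depending on $n$ and uniformly bounded above and away from zero, whose values $B_j$ and $\Phi_j$ at $S$ satisfy*
$$E[d_j(\Sigma)^{-1}z_j\mid\mathcal F,\Sigma']=B_j^{-1}z_j+o(1),\qquad E[\Sigma z_j\mid\mathcal F,\Sigma']=\Phi_jz_j+o(1).\tag{12}$$
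*For continuous $f$, in probability,*
$$p^{-1}\operatorname{tr}[f(S,B_j,\Phi_j)P_b]\to E[f(s,\bar d_j,\phi_j)1_{t=t_b}].\tag{13}$$
*For large $n$, the functions giving $(\sigma_jB_j)^{-1}$ and $\Phi_j$ are among the first $L$ of the enumeration. The same statements hold with the modalities exchanged.*

*Proof.* If $\gamma=0$, then $\|S-\Sigma\|\to0$. It suffices to take step functions that are constant near each $t_b$, with values there converging slowly to $d_j(t_b)$ and $t_b$.

Let $\gamma>0$. Fix a dyadic $\delta$ and divide $[0,\infty)$ into windows $W_m=[m\delta,(m+1)\delta)$. Let $V_m$ be the spectral projection of $S$ onto $W_m$, with rank $p_m$. Put $\Gamma=\Sigma^{-1}$ and $\Omega_m=V_m(S\Gamma-\Gamma S)V_m$.

*Step 1: the commutator is small within windows.* Given $S$, the log density of $\Sigma$ relative to its prior is $\ell_0=-\frac M2\operatorname{tr}S\Gamma$ plus a constant. Work in an eigenbasis of $S$, and rotate $\Sigma$ with generator $v_iv_l^\top-v_lv_i^\top$. The first two derivatives are
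$$\dot\ell_0=-M(s_i-s_l)\Gamma_{il},\qquad\ddot\ell_0=-M(s_i-s_l)(\Gamma_{ll}-\Gamma_{ii}).$$
Invariance of the prior gives $E[\dot\ell_0^2+\ddot\ell_0\mid S]=0$. With $\bar\Gamma_i=E[\Gamma_{ii}\mid S]$, this reads
$$M(s_i-s_l)^2E[\Gamma_{il}^2\mid S]=(s_i-s_l)(\bar\Gamma_l-\bar\Gamma_i).$$
The left side is nonnegative, so $s_i>s_l$ implies $\bar\Gamma_i\le\bar\Gamma_l$. Let $\mathrm{osc}_m$ be the oscillation of $\bar\Gamma_i$ within window $m$. Then
$$\sum_m\mathrm{osc}_m\le\frac1{\min_bt_b},\qquad E[\|\Omega_m\|_F^2\mid S]\le\frac{p_m^2\,\delta\,\mathrm{osc}_m}M.\tag{14}$$

*Step 2: the residual in one window.* Fix $j$, a function $f$ of $t$, and a window with $\Pr(s\in W_m)>0$. Put
$$a_m=\frac{E[f(t)d_j(t)1_{s\in W_m}]}{E[d_j(t)1_{s\in W_m}]},\qquad \xi_m=V_m\{f(\Sigma)-a_mI\}z_j .$$
Given $(\Sigma,S)$, the $z_l$ are independent Gaussian vectors with covariance $O(1/p)$. Their quadratic forms therefore concentrate. By R1, $z^\top V_mz$ tends to a positive diagonal matrix and $z^\top\xi_m\to0$.

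Let $Q$ project onto the vectors in the range of $V_m$ that are orthogonal to all columns of $z$. It follows that
$$Qf(\Sigma)z_j=Q\xi_m=\xi_m+o(1).$$
We may restrict to the event $p_m\ge p\Pr(s\in W_m)/2$, which depends only on $S$ and has probability tending to one. There $Q$ has rank $p_m-k$.

*Step 3: rotations that fix $z$.* Condition on $\mathcal F$ and $\Sigma'$. Choose an orthonormal basis of the range of $Q$, and rotate $\Sigma$ in the plane of its $i$th and $l$th vectors. This leaves the Gaussian density of $z$ unchanged, and it rotates $f(\Sigma)z_j$ and $u$. The derivative of the log posterior density is the $(i,l)$ entry of the skew matrix
$$\Upsilon=-MQ\Omega_mQ+Q(X^\top\Xi u^\top-u\Xi^\top X)Q .$$
Since $Qu=Q(u-z)$, the second term has norm $o(n)$.

The derivative of the $l$th coordinate of $f(\Sigma)z_j$ is minus its $i$th coordinate. Integrating by parts and summing over $l\ne i$ gives
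$$(p_m-k-1)\,E[Q\xi_m\mid\mathcal F,\Sigma']=E[\Upsilon Q\xi_m\mid\mathcal F,\Sigma'].$$
The matrix $\Omega_m$ is bounded, and $E[\|\Omega_m\xi_m\|^2\mid\Sigma,S]\le C\|\Omega_m\|_F^2/p$. Jensen's inequality and (14) now give
$$E\big\|E[\xi_m\mid\mathcal F,\Sigma']\big\|^2\le C\,\frac Mp\,\delta\,E[\mathrm{osc}_m]+o(1),$$
with $C$ independent of $\delta$ and $m$.

*Step 4: summing the windows.* Finitely many windows have positive probability. The others have total rank $o(p)$ and contribute $o(1)$. Summing the last bound over the orthogonal windows gives $O(\delta)+o(1)$.

Take $f=1/d_j$ and $f(t)=t$. This proves (12) with limiting mean squared error $O(\delta)$, for the versions of $\bar d_j$ and $\phi_j$ that condition on the window of $s$. On windows of probability zero, give these functions the value one. R1 gives the corresponding version of (13).

As $\delta\to0$, these versions converge almost surely to $\bar d_j$ and $\phi_j$, by martingale convergence. Changing their values by $O(\delta)$ makes the required functions rational-valued. Letting $\delta=\delta_n\to0$ slowly enough gives all the assertions. ∎

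## Supplementary Note 2. The posterior score turns quadratic forms into traces

Define
$$D_j=\frac pnB_j^{-1}+\frac{\sigma_j}nX^\top X,\qquad D'_j=\frac qnB_j'^{-1}+\frac{\sigma_j}nY^\top Y,\qquad \zeta_j=\begin{pmatrix}D_j^{1/2}z_j\\ D_j'^{1/2}z'_j\end{pmatrix}.$$
Let $N_j$ be the symmetric matrix with zero diagonal blocks and upper-right block
$$\frac{\lambda_j}nD_j^{-1/2}X^\top YD_j'^{-1/2}.$$
The matrices $D_j$, $D'_j$, their inverses and $N_j$ are bounded functions of the data.

**Proposition S2.** *Uniformly over $\mathcal D$-measurable matrices $T$ with $\|T\|\le1$,*
$$\zeta_l^\top T(I-N_j)\zeta_j-1_{j=l}\,n^{-1}\operatorname{tr}T\longrightarrow0\quad\text{in }L^2.\tag{15}$$

*Proof.* The gradient in $z_j$ of the log joint density of $(\Sigma,\Sigma',z,z',\mathcal D)$ is $-p\,d_j(\Sigma)^{-1}z_j+\nabla_{z_j}\ell$. Differentiating $u=\sum_bP_bzH_b$ gives
$$d\ell=\sum_b\langle P_bX^\top\Xi H_b^\top,dz\rangle+\sum_b\langle z^\top P_bX^\top\Xi,dH_b\rangle .$$
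Given the parameters and $z$, the $k\times k$ matrix $z^\top P_bX^\top\Xi$ is a sum of $n$ independent centred terms, so it is $O(\sqrt n)$. The derivative of $H_b$ is $O(1)$, and $H_b=I+o(1)$. Therefore
$$\nabla_{z_j}\ell=\lambda_jX^\top Yz'_j-\sigma_jX^\top Xz_j+o(n).$$

Condition on $\mathcal F$ and use (12), for both modalities. In the coordinates $\zeta_j$, the conditional mean of the gradient of the log joint density is $-n(I-N_j)\zeta_j+o(n)$.

Let $F$ be a polynomial vector field in $\zeta_1,\dots,\zeta_k$ with bounded $\mathcal D$-measurable coefficients. Integration by parts gives
$$\big|E[\langle(I-N_j)\zeta_j,F\rangle-n^{-1}\operatorname{div}_{\zeta_j}F]\big|\le o(1)\,(E\|F\|^2)^{1/2},\tag{16}$$
where $o(1)$ does not depend on $F$. The integration is valid because the density has an integrable gradient with all polynomial moments, and is smooth except where some $P_bz$ or $P'_cz'$ loses rank. Almost every line misses that set.

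Let $U$ denote the expression in (15), and take $F=UT^\top\zeta_l$. The expectation in (16) becomes
$$EU^2-n^{-1}E\langle\nabla_{\zeta_j}U,T^\top\zeta_l\rangle .$$
Since $F$ and $\nabla_{\zeta_j}U$ are $O(1)$ uniformly in $T$, we obtain $EU^2\to0$. ∎

## Supplementary Note 3. The spectrum of regularized CCA sets the threshold

Fix $j$ and omit it from the notation.

**Proposition S3.** *For $g>0$, the equation*
$$\alpha=e(\nu)+\nu\{1-\gamma e(\nu)\}/g\tag{17}$$
*has a unique positive solution $\nu(g)$, and $\nu(g)\le\alpha g$. For continuous $f$, in probability,*
$$p^{-1}\operatorname{tr}\big[f(B,\Phi)(B^{-1}+gX^\top X/p)^{-1}\big]\to E\frac{f(\bar d,\phi)\,\bar d}{1+\nu(g)\kappa}.\tag{18}$$
*The matrix $K=XBX^\top/p$ has a compactly supported limiting spectral law, with mean $1$ and variance $\alpha I_j$. Under that law,*
$$\tau\frac{gK}{1+gK}=\frac{e(\nu(g))}\alpha.\tag{19}$$

*Proof.* The quantity $\nu(1-\gamma e)$ is the integral of $\nu/(1+\nu\kappa)$ against $\gamma\operatorname{Law}(\kappa)+(1-\gamma)\delta_0$. This is a probability measure by R1. So the right side of (17) increases strictly from zero. At $\nu=\alpha g$ it is at least $\alpha$, because $\alpha\gamma\le1$.

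Next,
$$(B^{-1}+gX^\top X/p)^{-1}=B-BX^\top\{XBX^\top+(p/g)I\}^{-1}XB.$$
By (13), it suffices to show that $X^\top\{XBX^\top+(p/g)I\}^{-1}X$ is equivalent to $S(SB+\nu^{-1}I)^{-1}$ in these traces. There are three cases.

If $\gamma=0$, replace $B$ by $d(\Sigma)$. Apply R2 with $K_0=\Sigma d(\Sigma)$ and $a_0=1/(\alpha g)$. The equation for $a=1/\nu$ is (17).

If $\alpha\gamma=1$, then $X^\top X$ and $MS$ differ by a matrix of rank $o(p)$. The claim follows with $\nu=\alpha g$.

If $0<\alpha\gamma<1$, let $\mathbf X$ hold all $M$ RNA profiles. Jointly with $S$, the matrix $X$ has the law of $O\mathbf X$, where $O$ consists of $n$ rows of an independent Haar orthogonal matrix. Put $K_0=\{\mathbf XB\mathbf X^\top+(p/g)I\}/M$. The matrix in question is then
$$M^{-1}\mathbf X^\top O^\top(OK_0O^\top)^{-1}O\mathbf X .$$
It depends on $O$ only through its row space, so $O$ may be replaced by a Gaussian matrix. R2 with $a_0=0$ gives the claim with $1/\nu=\gamma/g+a$. The equation for $a$ becomes $\alpha\gamma=1-(1-\gamma\nu/g)(1-\gamma e)$, which is (17).

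Taking $f=1/\bar d$ in (18) gives (19), which determines the limiting law of the bounded matrix $K$. Expanding (17) at $g=0$ gives $e/\alpha=g-(1+\alpha I_j)g^2+O(g^3)$. This yields the mean and variance. ∎

**Proposition S4.** *Under (5), equations (6) have exactly one positive solution. Let $T_0=\operatorname{diag}(D^{-1/2}\Phi^2D^{-1/2},0)$. Whether or not (5) holds, the limits in probability $c_i=\lim n^{-1}\operatorname{tr}(T_0N^i)$ exist, and*
$$\sum_{i\ge0}c_i=E\frac{\phi^2\bar d}{1+\nu_j\kappa}.\tag{20}$$
*Under (5) there is also $\varepsilon>0$ such that, with probability tending to one, $N$ has at most $k$ eigenvalues above $1-\varepsilon$.*

*Proof. Step 1: pairing is a perturbation of rank at most $k$.* Write $Y=Yu'(\Sigma'u')^\top+Y_\perp$. Given the parameters, $Y_\perp$ has independent, identically distributed centred Gaussian rows. It is independent of $X$, $Yu'$ and the unpaired cells.

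Let $O$ be an independent Haar $n\times n$ matrix. The matrices $OYu'$ and $Yu'$ have the same Gram matrix. Hence a product $O_1$ of at most $k$ reflections, chosen from these two matrices alone, maps the first to the second. Replacing $Y$ by $O_1OY$ only rotates $Y_\perp$, so it preserves the law of the data. It also leaves $S'$ and $D'$ unchanged.

Let $N^0$ be $N$ with $X^\top OY$ in place of $X^\top Y$. We may thus assume that the upper-right blocks of $N$ and $N^0$ differ by rank at most $k$. It suffices to compute the $c_i$ for $N^0$, and to show that $\|N^0\|\le1-\varepsilon$ under (5).

Put $A=XD^{-1}X^\top/n=K(I+\sigma K)^{-1}$, and define $A'$ likewise. Then
$$\|N^0\|^2=\lambda^2\|A^{1/2}OA'O^\top A^{1/2}\|.$$
With $H=XD^{-1}\Phi^2D^{-1}X^\top/n$ and $i\ge1$,
$$\operatorname{tr}\{T_0(N^0)^{2i}\}=\lambda^{2i}\operatorname{tr}\{H\,OA'O^\top(A\,OA'O^\top)^{i-1}\}.$$
These traces are nonnegative, and those of odd powers vanish.

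Woodbury's identity gives
$$\operatorname{tr}T_0+\operatorname{tr}\{H\omega(I-\omega A)^{-1}\}=\operatorname{tr}\{\Phi^2(D-\omega X^\top X/n)^{-1}\}.$$
After division by $n$, this converges for real $\omega<\sigma$, by (18) with $g=\sigma-\omega$. Since $\|A\|\le1/\sigma$, Vitali's theorem shows that the limit is analytic in $|\omega|<\sigma$ and that the Taylor coefficients converge. By R3 the $c_i$ exist, and for small $\beta$,
$$\sum_ic_{2i}(\beta/\lambda^2)^i=E\frac{\phi^2\bar d}{1+\nu(\sigma-\omega)\,\kappa},\tag{21}$$
where $\omega$ and $\beta$ are related by (10).

*Step 2: continuation to $\beta=\lambda^2$.* For $g=\sigma-\omega>0$, equation (19) gives
$$\psi_A(\omega)=\tau\frac{\omega K}{1+gK}=\frac{\omega\,e(\nu(g))}{\alpha g}.\tag{22}$$
Also $\psi_A(\sigma)=\sigma\tau(K)=\sigma$. Thus $\psi_A$ and $\psi_{A'}$ are analytic bijections of $[0,\sigma]$ with positive derivative. So (10) defines an analytic function $\beta(\psi)$ on $[0,\sigma]$, with $\beta(0)=0$ and $\beta(\sigma)=\sigma(1+\sigma)=\lambda^2$.

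Put $\eta=\psi/(1+\psi)$. Regard $A$ as a multiplication operator on $L^2$ of its limiting law. Let $A_\perp\ge0$ be its compression to the functions of mean zero, and let $A^\circ=A-\tau(A)$. The Schur complement formula gives
$$\eta=\omega\tau(A)+\omega^2\langle A^\circ,(1-\omega A_\perp)^{-1}A^\circ\rangle .$$
This power series has nonnegative coefficients, so $\log\eta$ is convex and increasing in $\log\omega$. Therefore $\log\beta=\log\omega+\log\omega'-\log\eta$ is concave in $\log\eta$.

At $\psi=\sigma$,
$$\frac{d\log\eta}{d\log\omega}=\frac{\tau[\sigma K(1+\sigma K)]}{\sigma(1+\sigma)}=1+\rho^2\alpha I_j .$$
The slope of $\log\beta$ there is $(1+\rho^2\alpha I_j)^{-1}+(1+\rho^2\alpha'I'_j)^{-1}-1$. It is negative exactly when (5) holds.

If (5) fails, concavity and analyticity show that $\beta$ has positive derivative on $[0,\sigma)$. In that case put $\psi_*=\sigma$. If (5) holds, the equation $\beta=\lambda^2$ has exactly one root $\psi_*$ in $(0,\sigma)$, and the derivative is positive on $[0,\psi_*]$.

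In both cases, the right side of (21) continues analytically along $0\le\beta<\lambda^2$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. So (21) holds on this whole interval. Let $\beta\uparrow\lambda^2$. Monotone convergence gives (20) with $\nu(g)$ at $g=\sigma-\omega(\psi_*)$ in place of $\nu_j$. If (5) fails, then $g\downarrow0$ and $\nu(g)\to0$, as required.

*Step 3: the root is the solution of (6).* Parametrize $(g,g')\in(0,\sigma)^2$ by $(\bar G,\bar G')\in(0,1)^2$ through
$$g=\frac{\rho^2\bar G'}{1-\rho^2\bar G'},\qquad g'=\frac{\rho^2\bar G}{1-\rho^2\bar G},$$
and put $\Delta=1-\rho^2\bar G\bar G'$. Then $\omega=\sigma(1-\bar G')/(1-\rho^2\bar G')$, and symmetrically for $\omega'$. The identity
$$\Delta+\sigma(1-\bar G)(1-\bar G')=(1+\sigma)(1-\rho^2\bar G)(1-\rho^2\bar G')$$
shows that $\omega\omega'(1+\psi)/\psi=\lambda^2$ if and only if $\psi=\sigma(1-\bar G)(1-\bar G')/\Delta$.

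For this $\psi$, equation (22) says that $\psi_A(\omega)=\psi$ if and only if $e/\alpha=\rho^2\bar G'(1-\bar G)/\Delta$. This equation and (17) are together equivalent to
$$\nu(1-\gamma e)=\alpha\rho^2\bar G'/\Delta,\qquad G(\nu)=\bar G .$$
With their primed versions, these are (6).

It remains to check that every positive solution of (6) lies in the parametrized range. Jensen's inequality on $\{s>0\}$, together with $\gamma\Pr(s>0)\le1$, gives $e\le\nu/(1+\gamma\nu)$. Hence $0\le G<1$, and a positive solution has $G,G'\in(0,1)$. Positive solutions therefore correspond one-to-one to roots in $(0,\sigma)$. This proves existence, uniqueness and (20).

*Step 4: the gap.* Assume (5). Choose $\psi_1\in(\psi_*,\sigma)$ so that $\beta$ has positive derivative on $[0,\psi_1]$. Then $\beta(\psi_1)>\lambda^2$. These properties involve $\psi_A$ and $\psi_{A'}$ only on a compact subset of $|\omega|<\sigma$. They therefore persist for all laws on $[0,1/\sigma]$ that are weakly close enough to the limiting laws of $A$ and $A'$. For free elements with such laws, (11) and Pringsheim's theorem give $\|A^{1/2}A'A^{1/2}\|<\lambda^{-2}$.

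We now use the coupling of Collins and Male [20]. Realize the Haar relative rotation of $A$ and $OA'O^\top$ as that of the eigenbases of independent GOE matrices $W$ and $W'$. Let $F_{\rm sc}$ be the semicircle distribution function. Let $Q_A$ be the limiting quantile function of $A$, extended by $1/\sigma$ at arguments of at least one. For small $\delta$, put
$$\varphi(v)=\min\Big\{\frac1\sigma,\ \delta+\frac1\delta\int_\delta^{2\delta}Q_A(F_{\rm sc}(v)+a)\,da\Big\}.$$
This function is continuous and nondecreasing. With probability tending to one, each ordered eigenvalue of $\varphi(W)$ is at least the corresponding eigenvalue of $A$. As $\delta\to0$, the limiting law of $\varphi(W)$ tends to that of $A$. Define $\varphi'$ likewise.

The norm $\|A^{1/2}A'A^{1/2}\|$ is monotone in each argument. Hence R4 gives $\|N^0\|\le1-\varepsilon$ for some $\varepsilon>0$, with probability tending to one. ∎

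## Supplementary Note 4. Proof of Theorem 1

*Step 1: the part near the eigenvalue one.* Let $\Pi_j$ be the spectral projection of $N_j$ onto $[1-\varepsilon_n,1+\varepsilon_n]$. Let $R_j$ equal $(I-N_j)^{-1}$ on the orthogonal complement of its range, and zero on its range. Then $\|R_j\|\le1/\varepsilon_n$.

Let $\varepsilon_n\to0$ slowly enough, and in particular with $\varepsilon_n\sqrt n\to\infty$. Applying (15) to $TR_j$ gives
$$\zeta_l^\top T(I-\Pi_j)\zeta_j-1_{j=l}\,n^{-1}\operatorname{tr}(TR_j)\to0\quad\text{in }L^2,\tag{23}$$
uniformly over bounded $\mathcal D$-measurable $T$.

Consider the positive measure that gives a set $\mathcal B$ the mass $n^{-1}\operatorname{tr}\{T_01_{\mathcal B}(N_j)\}$. It has bounded support, and its moments tend to the $c_i$. Since $\sum c_i<\infty$, its limit is concentrated on $(-1,1)$. The integral of $(1-v)^{-1}$ against that limit is $\sum c_i$. Slowing $\varepsilon_n$ further if necessary, we obtain, in probability,
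$$n^{-1}\operatorname{tr}(T_0R_j)\to\sum_ic_i.\tag{24}$$

Put $a_j=\Phi_jz_j$. Let $a_j^*$ be $\Phi_jD_j^{-1/2}$ applied to the RNA part of $\Pi_j\zeta_j$. By (13) and concentration of Gaussian quadratic forms,
$$\langle a_l,a_j\rangle\to1_{j=l}\,E[\phi_j^2\bar d_j].$$
Subtracting (23), and using (24) and (20), gives
$$\langle a_l,a_j^*\rangle\to1_{j=l}\,\Lambda_j(\nu_j).$$
Apply (23) once more, with the test matrix multiplied on the left by $\Pi_l$. For $j=l$ the trace vanishes, because $R_j\Pi_j=0$. Hence $\langle a_l^*,a_j-a_j^*\rangle\to0$ for all $j$ and $l$, and
$$\langle a_l^*,a_j^*\rangle\to1_{j=l}\,\Lambda_j(\nu_j).$$
The same statements hold for the proteins. All these vectors are $O(1)$, so the limits hold in every $L^r$.

Define the $\mathcal F$-measurable matrices
$$\theta^\circ=\sum_j\rho_j\,a_j(a_j')^\top,\qquad\theta^*=\sum_j\rho_j\,a_j^*(a_j'^*)^\top .$$
We have shown that
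$$E\langle\theta^\circ,\theta^*\rangle\to\mathcal R\|\theta\|_F^2,\qquad E\|\theta^*\|_F^2\to\mathcal R\|\theta\|_F^2.\tag{25}$$
In (2), replace $u,u'$ by $z,z'$. Use (12) first for RNA, conditionally on $\Sigma'$, and then for protein. This gives
$$E[\theta\mid\mathcal F]=\theta^\circ+o(1)\quad\text{in Frobenius norm.}\tag{26}$$

*Step 2: no estimator does better.* Let $T$ be $\mathcal D$-measurable with $\|T\|_F\le1$. Then $n^{-1}|\operatorname{tr}(TR_j)|\le\sqrt{p+q}/(n\varepsilon_n)\to0$. Taking the supremum over such $T$ in (23) gives
$$E\big\|E[(I-\Pi_j)\zeta_j\zeta_j^\top\mid\mathcal D]\big\|_F\to0.$$
Now
$$\zeta_j\zeta_j^\top-\Pi_j\zeta_j\zeta_j^\top\Pi_j=(I-\Pi_j)\zeta_j\zeta_j^\top+\Pi_j\zeta_j\zeta_j^\top(I-\Pi_j).$$
Taking upper-right blocks and multiplying by bounded functions of the data gives $E[\theta^\circ-\theta^*\mid\mathcal D]=o(1)$ in Frobenius norm. By (26), Jensen's inequality and (25),
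$$E\|E[\theta\mid\mathcal D]\|_F^2\le E\|\theta^*\|_F^2+o(1)=\mathcal R\|\theta\|_F^2+o(1).$$
The Bayes risk is $\|\theta\|_F^2-E\|E[\theta\mid\mathcal D]\|_F^2$, and it bounds the minimax risk from below. Thus $\limsup\mathcal R_n\le\mathcal R$.

*Step 3: the estimator attains the bound.* By (25) and (26),
$$E\|\theta-\theta^*\|_F^2\to(1-\mathcal R)\|\theta\|_F^2.$$
The terms of $\theta^*$ for which (5) fails are $o(1)$. For each other $j$, Proposition S4 places the range of $\Pi_j$ within the span of the $k$ leading eigenvectors of $N_j$, with probability tending to one.

By Proposition S1, one of the estimator's quadruples has $J=nD_j/\sigma_j$ and $\varphi(S)=\Phi_j$, and likewise with primes. Hence $a_j^*$ and $a_j'^*$ lie in the ranges of $\hat P$ and $\hat P'$. It follows that
$$\|\theta-\hat P\theta\hat P'\|_F\le\|\theta-\theta^*\|_F+o(1).$$
By (8), the estimator's Bayes risk is at most $(1-\mathcal R)\|\theta\|_F^2+o(1)$. Its risk is constant on $\mathcal P_n$, which completes the proof. ∎

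## Supplementary Note 5. Proofs of the results on the saving

*Proof of Corollary 2.* By Theorem 1, $\mathcal R>0$ exactly when (5) holds. In either design, $\mathcal R$ is nondecreasing in $\alpha$, because cells can be discarded. So $\mathcal S(0+)$ is the ratio of the two thresholds.

(a) If $\gamma=0$, then $\kappa=\mu_b/h_b$ with probability $h_b$. Hence $I_1=\sum_b\mu_b^2/h_b$ and $I_1I'_1=1+\tilde\chi^2$.

(b) Since $E\kappa^2\ge1$, paired-only estimation has $\alpha I_1\ge\alpha-1$, and likewise with primes. Its threshold is therefore at most $1+\rho^{-2}$. Divide by the threshold in (a).

(c) Fix $\gamma\notin\{0,1\}$. The probability in (9) is at most one and $s$ is bounded. So $|t_b-\xi|\ge c|\xi|$, with $c>0$ uniform as the eigenvalues tend to one. It follows that $|t_b-\xi|\ge ct_b/(1+c)$.

The ratios of the numbers $|t_b-\xi|$ therefore tend to one, and $\Pr(t=t_b\mid s)\to h_b$ uniformly on $s>0$. Hence $\bar d\to1$ there, while $Es^2\to1+\gamma$. This gives $I_1\to1$, and likewise $I'_1\to1$.

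By monotonicity, the paired-only threshold for $n/\sqrt{pq}$ tends to $\rho^{-2}$. Divide by the threshold in (a). Finally, $w\to\mu\otimes\mu'$ and $\pi\to h\otimes h'$. ∎

*Proof of Theorem 3.* Since $\|\theta\|_F^2=O(\min(p,q))$, we have $n=o(\min(p,q))$ and $\bar n\to0$. The oracle multipliers are constant on the class, so (1) shows that both stated recoveries are attained.

For the converse with paired cells alone, use the Haar prior. Let $P_X$ and $P_Y$ project onto the row spaces of $X$ and $Y$. The reflections $2P_X-I$ and $2P_Y-I$ fix the data, so each preserves the posterior. Therefore
$$E[\theta\mid\mathcal D]=E[P_X\theta P_Y\mid\mathcal D],\qquad E\|E[\theta\mid\mathcal D]\|_F^2\le E\|P_X\theta P_Y\|_F^2.$$

Fix $\varepsilon>0$. By the standard bound on the smallest singular value of a Gaussian matrix, outside an event of probability $e^{-cp}$,
$$XX^\top\succeq(1-\varepsilon)(\operatorname{tr}\Sigma)I,\qquad YY^\top\succeq(1-\varepsilon)(\operatorname{tr}\Sigma')I.$$
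When these hold,
$$\|P_X\theta P_Y\|_F^2\le\frac{\|X\theta Y^\top\|_F^2}{(1-\varepsilon)^2\operatorname{tr}\Sigma\operatorname{tr}\Sigma'}.$$
The diagonal entries of $X\theta Y^\top$ have mean $\|\theta\|_F^2$, and the others have mean zero. All have variance $O(\|\theta\|_F^2)$. Hence
$$E\|X\theta Y^\top\|_F^2=n\|\theta\|_F^4+O(n^2\|\theta\|_F^2)=(1+o(1))\,n\|\theta\|_F^4.$$
The exceptional event adds at most $e^{-cp}=o(\bar n)$ to the recovery. As $\varepsilon$ is arbitrary, this proves the first claim.

With known marginals, use the Haar prior on the rotations that preserve every block. Apply the same argument to $P_b\theta P'_c$, with $XP_b$ and $YP'_c$ in place of $X$ and $Y$. Summing over blocks bounds the recovery by
$$(1+o(1))\,\bar n\sum_{b,c}\frac{w_{bc}^2}{\pi_{bc}}+O\Big(\frac{\bar n\,n}{\|\theta\|_F^2}\Big),$$
and the last term is $o(\bar n)$. ∎

## References

1. *Estimating Cross-Modal Dependence with Fewer Paired Cells.* Manuscript. Propositions S9 and S10, as described in its main text and Methods.
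2. Bao, Z., Hu, J., Pan, G. & Zhou, W. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* **47** (2019).
3. Bykhovskaya, A. & Gorin, V. High-dimensional canonical correlation analysis. arXiv:2306.16393.
4. Sun, Y. et al. What matters for cross-modal alignment. arXiv:2611.20000.
5. Benaych-Georges, F., Bouchaud, J.-P. & Potters, M. Optimal cleaning for singular values of cross-covariance matrices. *Ann. Appl. Probab.* **33** (2023).
6. Gao, C., Ma, Z., Ren, Z. & Zhou, H. H. Minimax estimation in sparse canonical correlation analysis. *Ann. Statist.* **43** (2015).
7. Reeves, G. Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory* **1** (2020).
8. Keup, C. & Zdeborová, L. Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions. arXiv:2407.03522.
9. Tran, C. & Li, X. Inference for directions in canonical correlation analysis with partially paired data. arXiv:2610.27320.
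10. Ledoit, O. & Péché, S. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields* **151** (2011). Theorem numbers follow arXiv:0911.3010.
11. Vinod, H. D. Canonical ridge and econometrics of joint production. *J. Econometrics* **4** (1976).
12. Kosterlitz, J. M., Thouless, D. J. & Jones, R. C. Spherical model of a spin-glass. *Phys. Rev. Lett.* **36** (1976).
13. Dall'Amico, L., Couillet, R. & Tremblay, N. Nishimori meets Bethe: a spectral method for node classification in sparse weighted graphs. *J. Stat. Mech.* (2021).
14. Stein, C. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** (1981).
15. Collins, B., Guionnet, A. & Maurel-Segala, E. Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* **222** (2009).
16. LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G. & Tibshirani, R. J. Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.* **6** (2024). arXiv:2211.03751.
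17. Collins, B. & Śniady, P. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* **264** (2006).
18. Biane, P. Processes with free increments. *Math. Z.* **227** (1998).
19. Schultz, H. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Relat. Fields* **131** (2005).
20. Collins, B. & Male, C. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. Éc. Norm. Supér.* **47** (2014).
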